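\documentclass[12pt,a4paper,headings=small,oneside]{scrartcl}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Identical gamma tail plots for light and heavy tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iwashita and Klar [A gamma tail statistic and its asymptotics. Statistica Neerlandica 78, 2024] assess the tail of a distribution from the plot of a function $g$ due to Asmussen and Lehtomaa. We show that even exact knowledge of $g$ at all thresholds need not reveal whether the tail is light or heavy. For each $\delta>0$, we construct one curve which is the function $g$ of a density with power tail of index $\alpha$ for every $\alpha\geq 1+\delta$, of a density with Weibull-like tail, and of a density with exponential decay rate $\lambda$ for every $\lambda>0$. Conversely, if $d(1-g(d))$ has a finite positive limit, as it does for this curve, then $g$ and the mean together decide between light and heavy tails and determine the moment index.
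\end{abstract}

\section{Introduction} \label{sec1}

Let $X,X_1,X_2$ be independent positive random variables with a common density $f$ and unbounded support. Write $S=X_1+X_2$ and $M=\min(X_1,X_2)$. The function
\[
g(d)=\Ex\left[\frac{|X_1-X_2|}{X_1+X_2}\,\Big|\,S>d\right]
=1-2\,\Ex\left[\frac{M}{S}\,\Big|\,S>d\right],\qquad d>0,
\]
was proposed by \cite{AL} for telling log-concave tails from heavy ones. It tends to 1 for many heavy-tailed laws, whereas its upper limit is at most $1/2$ for twice differentiable, eventually log-concave densities. \cite{IK} observed that $g$ is constant for gamma distributions, with value $1/2$ in the exponential case. They developed an estimator and confidence intervals for $g(d)$, and used the whole graph to judge tail models for precipitation data. We ask how much this graph can say about the tail when there is no sampling error at all.

Call $X$ \emph{light-tailed} if $\Ex e^{tX}<\infty$ for some $t>0$, and \emph{heavy-tailed} otherwise. It is known that the principle of a single big jump is not confined to heavy tails. \cite{LE} gave a light-tailed density for which one summand dominates, given $S=d$ with $d\to\infty$; see also \cite{BB}. Indeed, multiplying $f$ by $e^{-\lambda x}$ does not change the conditional law of $(X_1,X_2)$ given $S=d$.

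These facts do not settle the question for $g$. Conditioning on $S>d$ brings in the tail of $S$, so $g$ is in general altered by exponential tilting. Two laws with $g(d)\to1$ might therefore still be separated by the speed of convergence, or by the values of $g$ at finite thresholds. We show that this can fail completely: a single curve belongs to laws with power tails of all indices $\alpha\ge1+\delta$ and to laws with exponential tails of all rates. To our knowledge, no light-tailed and heavy-tailed laws with the same function $g$ were known before.

In Sec.~\ref{sec2}, we state this result and prove a converse. For curves with $1-g(d)\sim\text{const}/d$, the converse shows that the mean is the missing piece of information, and that tails with infinite mean or with all exponential moments cannot occur. In Sec.~\ref{sec3}, the densities are constructed by a fixed point argument. Three auxiliary estimates are proved in Appendix~\ref{app}.

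\section{What the function $g$ says about the tail} \label{sec2}

Fix a nonincreasing $C^\infty$ function $\chi$ on $\mathbb{R}$ with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[3/2,\infty)$. For $L\geq20$, put
\begin{equation} \label{curve}
Y(s)=1+\frac{4L}{s},\qquad
y(s)=\chi\Big(\frac sL\Big)\frac s4+\Big(1-\chi\Big(\frac sL\Big)\Big)Y(s),\qquad
g_L(d)=1-\frac{2y(d)}{d}.
\end{equation}
The curve $g_L$ is smooth and nondecreasing. It equals $1/2$ for $d\leq L$, and $1-2/d-8L/d^2$ for $d\geq3L/2$.

\begin{theorem} \label{main}
Let $0<\delta\leq1$, and let $L$ be sufficiently large, depending only on $\delta$ and $\chi$. For each of the following tail behaviours, there is a positive $C^\infty$ density $f$ on $(0,\infty)$ which has this behaviour and satisfies
\[
g(d)=g_L(d)\quad\text{for all } d>0.
\]
\begin{enumerate}
\item[a)] For any given $\alpha\geq1+\delta$: $x^{\alpha+1}f(x)$ has a finite positive limit as $x\to\infty$.
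\item[b)] $e^{-3\sqrt x}\leq f(x)\leq e^{-\sqrt x}$ for all large $x$.
\item[c)] For any given $\lambda>0$: $-f'(x)/f(x)\to\lambda$ as $x\to\infty$.
\end{enumerate}
\end{theorem}

The proof is given in Sec.~\ref{sec3}. The next result needs no regularity of $f$. Its proof uses truncated weight functions in the manner of \cite{RU} and \cite{FK}.

\begin{theorem} \label{converse}
Assume that $d(1-g(d))/2\to\ell\in(0,\infty)$ as $d\to\infty$. Put $m=\Ex X$, and let $\alpha=\sup\{p\geq0:\Ex X^p<\infty\}$ be the moment index. Then,
\begin{enumerate}
\item[a)] $m<\infty$, and $\Ex e^{tX}=\infty$ for some $t>0$;
\item[b)] $X$ is light-tailed if and only if $m<\ell$;
\item[c)] if $X$ is heavy-tailed, then $m=\ell(1+1/\alpha)$, where $1/\infty=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The function $y_X(x)=x(1-g(x))/2$ is bounded. For nondecreasing, locally absolutely continuous $\phi$ with $\phi(0)=0$ and $0<\Ex\phi(S)<\infty$, Fubini's theorem gives
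\begin{equation} \label{Q}
Q(\phi):=\frac{\Ex[M\phi(S)]}{\Ex\phi(S)}
=\frac{\int_0^\infty y_X(x)\big(\phi'(x)+\phi(x)/x\big)\Pb(S>x)\,dx}{\int_0^\infty\phi'(x)\Pb(S>x)\,dx}.
\end{equation}

First, let $\Ex e^{tX}<\infty$ with $t>0$, and take $\phi(x)=(e^{tx}-e^{tT})_+$. By (\ref{Q}), $Q(\phi)\leq(1+1/(tT))\sup_{x>T}y_X(x)$. Under the law weighted by $\phi(S)$, the larger variable exceeds $T/2$. Given that it equals $x$, the density of $M$ is proportional to $\phi(x+z)f(z)$ on $(0,x)$. Since $\phi(x+z)e^{-tz}$ is nondecreasing in $z$, the mean of this density is at least that of the density proportional to $e^{tz}f(z)$ on $(0,T/2)$. Letting $T\to\infty$, we obtain
\[
m<\Ex[Xe^{tX}]/\Ex e^{tX}\leq\ell.
\]
As the support is unbounded, this cannot hold for all $t>0$.

Now let $X$ be heavy-tailed. If $X_1$ and $X_2$ both lie in $(2^j,2^{j+1}]$, then $S>2^{j+1}$ and $M/S\geq1/3$. Hence, $\Pb(2^j<X\leq2^{j+1})^2=O(2^{-j})$, and $\alpha\geq1/2$. Define weights $\phi_n$ as follows.
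\begin{itemize}
\item If $\alpha<\infty$, choose $0<p<\alpha<q$, and set $\phi_n(x)=\min(x^q,n^{q-p}x^p)$ and $h_n=0$.
\item If $\alpha=\infty$, choose $p=q>2$, and set $\phi_n(x)=x^pe^{h_n(x)}$ with $h_n(x)=\min(x,T_n)/n$. Here, $T_n$ solves $\Ex[X^2e^{h_n(X)}]=\Ex X^2+1$; it exists because $X$ is heavy-tailed.
\end{itemize}
In both cases, the $\phi_n$ are locally uniformly bounded, and $\Ex\phi_n(X)$ is finite and tends to infinity. In the second case, the divergence follows from $\Ex[X^2(e^{h_n(X)}-1);X>K]\to1$ for each $K$. Moreover, $1\leq\phi_n(x+z)/\phi_n(x)\leq(1+z/x)^qe^{h_n(z)}$. Therefore,
\[
w_n(z):=\frac{\Ex[\phi_n(X+z);X>z]}{\Ex\phi_n(X)}\to1,\qquad w_n(z)\leq2^qe^{h_n(z)},\qquad
Q(\phi_n)=\frac{\Ex[Xw_n(X)]}{\Ex w_n(X)}.
\]
Bounded values of $x$ are asymptotically negligible in (\ref{Q}). Thus, the limit points of $Q(\phi_n)$ lie in $[\ell(1+1/q),\ell(1+1/p)]$ in the first case, and in $[\ell,\ell(1+1/p)]$ in the second. Uniform integrability gives $\Ex w_n(X)\to1$, so $m<\infty$ by Fatou's lemma. Then $Xw_n(X)$ is uniformly integrable as well, and $Q(\phi_n)\to m$. Letting $p,q\to\alpha$ proves c). In particular, $m\geq\ell$, which completes a) and b).
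\end{proof}

\begin{remark} \label{rem}
For $g_L$ we have $\ell=1$. By Theorem \ref{converse}, a law with this curve has moment index at least 1, and its tail is not lighter than every exponential. Hence, Theorem \ref{main} realizes every possible exponential rate and every possible moment index outside $[1,1+\delta)$.

The densities constructed below are proportional to exponential densities on $(0,L]$, with different rates. The function $g$ cannot see this rate, but for the curve $g_L$ the rate dictates the tail. The result concerns identifiability, and we have not tried to find a small admissible $L$. We leave open whether a law with infinite mean can share its function $g$ with a light-tailed law.
\end{remark}

\section{Densities with a prescribed function $g$} \label{sec3}

The densities are indexed by a parameter $b\geq(1+\delta)/(2+\delta)$, so that $b>1/2$. Put $\alpha=b/(1-b)$ if $b<1$, and $\alpha=\infty$ otherwise. Unless stated otherwise, positive constants $c,C$ and $O$-terms depend only on $\chi$, and $L$ is large in terms of $\chi$ and $\delta$. In particular, all estimates are uniform in $b$. Bounds on derivatives of Lipschitz functions hold almost everywhere.

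\subsection{Reduction to differential equations}

We look for $f$ proportional to $e^{-\beta x}u(x)$, where $u$ is positive, locally Lipschitz, and equal to 1 on $(0,L]$. With
\[
P_u(s)=\int_0^{s/2}u(x)u(s-x)\,dx,\qquad W_u(s)=\int_0^{s/2}xu(x)u(s-x)\,dx,
\]
we have
\begin{equation} \label{gPW}
\frac{1-g(d)}{2}=\frac{\int_d^\infty e^{-\beta s}s^{-1}W_u(s)\,ds}{\int_d^\infty e^{-\beta s}P_u(s)\,ds}.
\end{equation}
Substituting $x\mapsto s-x$ and differentiating yields
\begin{equation} \label{PW}
W_u'=P_u-s/4+E_1,\qquad P_u'=u-1/2+E_2,
\end{equation}
where
\begin{align*}
E_1(s)&=\int_0^{s/2}xu'(x)u(s-x)\,dx-\frac s4\big(u(s/2)^2-1\big),\\
E_2(s)&=\int_0^{s/2}u'(x)u(s-x)\,dx-\frac12\big(u(s/2)^2-1\big).
\end{align*}
Both remainders vanish for $s\leq2L$. If their relative sizes are prescribed, the equation $g=g_L$ becomes a Riccati equation. We solve it, and show that the resulting remainders are exponentially small in $L$ relative to $u$, uniformly on the half-line.

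The curve enters through $y$ and
\[
k=y/s-y'=-s(y/s)'\geq0.
\]
We have $k=0$ on $(0,L]$ and $k=1/s+8L/s^2$ on $[3L/2,\infty)$. Since $\chi\geq0$ has a bounded second derivative, $|\chi'|\leq C\sqrt\chi$. Together with $\chi(s/L)\leq4y(s)/L$, this shows that on $[L,2L]$,
\begin{equation} \label{ybounds}
\begin{gathered}
3\leq Y\leq y\leq s/4,\qquad y'\leq1/4,\qquad \sup_{t\geq s}y(t)\leq2y(s),\\
|y'|+k\leq C\sqrt{y/L},\qquad |y''|+|k'|+|k''|\leq C/L.
\end{gathered}
\end{equation}

\subsection{The equation with frozen coefficients}

As in the Liouville--Green method, we compare the solution of the Riccati equation with its instantaneous equilibrium. For $s\geq L$, let $r_0(s)$ be the smaller root of
\begin{equation} \label{frozen}
(1/Y-r)(b-r)=\kappa r,\qquad\text{where }\kappa=\frac{s+8L}{s(s+4L)}.
\end{equation}
Then $0<r_0<\min(1/Y,b)$. Put $r_\infty=\min(1,b)$ and $D=r_\infty-r_0\in(0,1)$.

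\begin{proposition} \label{prop-frozen}
The function $D$ is decreasing on $[L,\infty)$, and
\[
\frac cL\,D(s)\leq D(2s)\leq2^{-1/10}D(s),\qquad sD(s)\geq\min(\alpha/2,L/4)\geq1/2.
\]
On $[L,2L]$, we have $r_0=1/Y+O(1/L)$ and $D\geq1/6$.
\end{proposition}

For an exponent $\nu\in(0,1]$, to be chosen in Prop.~\ref{prop-conv}, define
\[
\eps=L^{-2},\qquad\rho=D^\nu,\qquad Z(s)=Ls^{-3/2}+s^{-1}+\eps\rho(s).
\]
Both $\rho$ and $Z$ decrease to zero. Further, $1/(2s)\leq D\leq\rho\leq1$, $Z\leq2L^{-1/2}$ and $Z\leq C\sqrt L\rho$.

\subsection{A fixed point problem}

Let $\mathcal K$ be the set of triples $(\theta_1,\theta_2,\sigma)$ of Lipschitz functions on $[L,\infty)$ such that
\begin{itemize}
\item $\theta_i$ vanishes on $[L,2L]$, has a limit $\bar\theta_i$ at infinity, and $|\theta_i-\bar\theta_i|,|\theta_i'|\leq\eps\rho$ for $i=1,2$;
\item $|\sigma|$ and $|\sigma'|$ are at most $3/L$ on $[L,2L]$, and at most $e^{-s/20}$ for $s>2L$.
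\end{itemize}
Note that $|\bar\theta_i|\leq\eps$. The set $\mathcal K$ is nonempty and convex. By the Arzel\`a--Ascoli theorem and $\rho\to0$, it is compact in the supremum norm.

Given a triple in $\mathcal K$, put $\eta=\bar\theta_1-\theta_1+\sigma$ and $\Delta=1-k-by$, and consider
\begin{equation} \label{ric}
yH'=H^2+(\Delta-\eta y)H-k\quad\text{on }[L,\infty).
\end{equation}
For a positive solution $H$, write
\[
G=k/H,\qquad r=(1-G)/y,\qquad\zeta=H+\Delta-G.
\]
Then (\ref{ric}) reads
\begin{equation} \label{logH}
H'/H=\zeta/y-\eta=rH+r-b-\eta.
\end{equation}
Next, define $W$ and $u$ on $[L,\infty)$ by
\begin{equation} \label{Wu}
W'=(r+\theta_1)W-\frac s4,\quad W(L)=\frac{L^2}{8},\qquad u=\frac{1/2+(rW)'}{1+\theta_2},
\end{equation}
and set $u=1$ on $(0,L)$.

\begin{proposition} \label{prop-ode}
The following statements hold with constants independent of $\nu$.
\begin{enumerate}
\item[a)] Equation (\ref{ric}) has exactly one positive solution for which $\log H(s)/\log s$ is bounded. On $[2L,\infty)$, it satisfies
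\[
|\zeta|+|r-r_0|+|r'|+|r''|\leq CZ.
\]
On $[L,2L]$, we have $|\zeta|\leq C\sqrt{y/L}$, $|r'|+|r''|\leq C$, and
\[
0\leq1/y-r\leq CL^{-1/2},\qquad0<1/r\leq s/4+C,\qquad(1/r)'\leq1/2.
\]
\item[b)] We have $W\geq s^2/10$ on $[L,2L]$ and $W\geq e^{s/16}$ on $[2L,\infty)$. The function $u$ is positive and locally Lipschitz. The ratio $U=u/W$ has a limit $U(\infty)$, is at least $c$ on $[2L,\infty)$, and satisfies
\[
cL^{-2}\leq U\leq C,\qquad|U-U(\infty)|+|U'|\leq CL\rho\qquad\text{on }[L,\infty).
\]
\end{enumerate}
\end{proposition}

To remove the exponential growth of $u$, put
\[
\Lambda=r_\infty+\bar\theta_1,\qquad\Psi(s)=\Lambda s-\log W(s),\qquad v(s)=e^{-\Lambda s}u(s)=U(s)e^{-\Psi(s)}.
\]
By (\ref{Wu}) and Prop.~\ref{prop-ode},
\begin{equation} \label{Psi}
\Psi'=r_\infty-r+\bar\theta_1-\theta_1+\frac{s}{4W},\qquad|v'/v|\leq CL^3\rho\qquad\text{on }[L,\infty).
\end{equation}
The next estimate is the main step of the construction.

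\begin{proposition} \label{prop-conv}
There is $b_*<1$, depending only on $\chi$, with the following property. Let $\nu=1$ if $b\geq b_*$, and $\nu=\delta/4$ otherwise. Then, for $L\leq x\leq s/2$,
\begin{align}
v(x)\left(1+\frac{v(s-x)}{v(s)}\right)&\leq e^{-L/20}x^{-2-2\nu}, \label{conv1}\\
\left|\log\frac{v(s-x)}{v(s)}\right|&\leq L^C\big(\rho(s)+xD(s)\big). \label{conv2}
\end{align}
\end{proposition}

From now on, $\nu$ has this value. With $E_1,E_2$ computed from $u$, define
\[
\mathcal T(\theta_1,\theta_2,\sigma)=\left(\frac{E_1}{W},\,\frac{E_2}{u},\,\frac{s}{4W}\right).
\]

\begin{proposition} \label{prop-fix}
The map $\mathcal T$ has a fixed point in $\mathcal K$.
\end{proposition}

\begin{proof}
We first show that $\mathcal T(\mathcal K)\subset\mathcal K$. For the third component, this follows from the lower bounds on $W$, from (\ref{Wu}) and from $0<r\leq1/y$. For $s\geq2L$,
\[
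\frac{E_1(s)}{u(s)}=I(s)-\frac{s\,v(s/2)^2}{4v(s)}+\frac{s}{4u(s)},\qquad
I(s)=\int_L^{s/2}a(x)\frac{v(s-x)}{v(s)}\,dx,
\]
where $a(x)=xu'(x)e^{-\Lambda x}$. By (\ref{Psi}), $|a(x)|\leq L^Cxv(x)$.

Write $\tau$ for any quantity of the form $\nu^{-1}L^Ce^{-L/20}$. The two terms following $I(s)$, and their derivatives, are bounded by $\tau/s\leq2\tau\rho(s)$. This is a consequence of (\ref{Psi}), (\ref{conv1}) and $u\geq ce^{s/16}$. Since $\min(1,xD)\leq x^\nu\rho$, estimate (\ref{conv2}) gives
\[
\left|\frac{v(s-x)}{v(s)}-1\right|\leq L^C\left(1+\frac{v(s-x)}{v(s)}\right)x^\nu\rho(s).
\]
Hence, by (\ref{conv1}) and $\rho(s)\geq(2s)^{-\nu}$,
\[
\left|I(s)-\int_L^\infty a(x)\,dx\right|
\leq L^Ce^{-L/20}\left(\rho(s)\int_L^\infty\frac{dx}{x^{1+\nu}}+\int_{s/2}^\infty\frac{dx}{x^{1+2\nu}}\right)\leq\tau\rho(s),
\]
and $|\int_L^\infty a(x)\,dx|\leq\tau$. Differentiating $I$ produces a boundary term bounded by $\tau/s$, and multiplies the integrand by $(v'/v)(s-x)-(v'/v)(s)$. This factor has modulus at most $CL^3\rho(s/2)\leq L^C\rho(s)$. Thus, $|I'|\leq\tau\rho$.

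On $[L,2L]$, we have $E_1=0$ and $\rho\geq1/6$. Altogether, $E_1/u$ has a limit of modulus at most $\tau$, and both its distance from the limit and its derivative are bounded by $\tau\rho$ on $[L,\infty)$. The same proof applies to $E_2/u$. By Prop.~\ref{prop-ode}\,b), the bounds carry over to $E_1/W=UE_1/u$. As $\tau\leq\eps$ for large $L$, we obtain $\mathcal T(\mathcal K)\subset\mathcal K$.

Now take a convergent sequence in $\mathcal K$. By the bounds on $\zeta$ and the uniqueness in Prop.~\ref{prop-ode}\,a), the corresponding functions $H$ converge locally uniformly to the solution for the limit triple. By (\ref{ric}) and (\ref{Wu}), so do $H',r,r',W$ and $u$. The derivatives $u'$ are locally bounded and therefore converge weakly on compact intervals. Hence, $E_1$ and $E_2$ converge pointwise. Since $\mathcal K$ is compact, the images under $\mathcal T$ converge uniformly. So $\mathcal T$ is continuous, and Schauder's fixed point theorem applies.
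\end{proof}

\subsection{Proof of Theorem \ref{main}}

Take a fixed point of $\mathcal T$. Then (\ref{Wu}) becomes
\[
(rW)'=u-1/2+E_2,\qquad W'=rW-s/4+E_1.
\]
Moreover, $r(L)W(L)=L/2=P_u(L)$ and $W(L)=W_u(L)$. Comparison with (\ref{PW}) shows that $rW=P_u$ and $W=W_u$ on $[L,\infty)$.

Put $\beta=b+\bar\theta_1$ and $V=e^{-\beta s}W/H$. Since $\sigma=s/(4W)$, we have $W'/W=r+\beta-b-\eta$, and (\ref{logH}) gives $V'/V=-rH$. Consequently,
\begin{equation} \label{V}
V'=-e^{-\beta s}P_u,\qquad
\Big(\frac ysV\Big)'=-\frac{(k+yrH)V}{s}=-\frac{e^{-\beta s}W_u}{s}.
\end{equation}
On $[2L,\infty)$, we have $r\geq1/4$, and hence $H>k\geq1/s$. Thus, $V(s)\to0$. Integrating (\ref{V}), we see first that
\[
\left(\int_0^\infty e^{-\beta x}u(x)\,dx\right)^2=2\int_0^\infty e^{-\beta s}P_u(s)\,ds<\infty,
\]
so that $e^{-\beta x}u(x)$ can be normalized to a density $f$. Second, the ratio in (\ref{gPW}) equals $y(d)/d$ for $d\geq L$. It equals $1/4$ for $d<L$ as well, because $y(L)/L=1/4$ and $W_u/s=P_u/4$ on $(0,L)$. Therefore, $g=g_L$.

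To prove smoothness, extend $V$ to $(0,L)$ by the first equation in (\ref{V}). On $(0,\infty)$, we then have $yP_u=W_u-ke^{\beta s}V$. Hence, $(W_u,V)$ solves a linear system with smooth coefficients and forcing term $E_1-s/4$. By (\ref{PW}), $u$ is smooth on each interval $(0,T)$ on which $E_1$ and $E_2$ are smooth, and in particular on $(0,2L)$. If $u$ is smooth on $(0,T)$ with $T\geq2L$, then $E_1$ and $E_2$ are smooth on $(0,T+L)$, since $u'=0$ on $(0,L]$. By induction, $f$ is $C^\infty$.

It remains to identify the tail. Here, $L$ and $b$ are fixed, and $O$-terms may depend on them. Note that $f(x)$ is proportional to $e^{-(b-r_\infty)x}v(x)$.

a) Take $b=\alpha/(\alpha+1)$. By (\ref{frozen}), $D=O(1/s)$, so that $Z=O(s^{-\nu})$. It follows that $r=b+O(s^{-\nu})$, $G=1-b+O(s^{-\nu})$ and $sH=1/(1-b)+O(s^{-\nu})$. Hence, $V'/V=-\alpha/s+O(s^{-1-\nu})$, and $s^\alpha V(s)$ has a finite positive limit. The assertion follows since $f$ is proportional to $UHV$.

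b) Take $b=1$. By (\ref{frozen}), $D\sim s^{-1/2}$, and $\rho=D$. Then (\ref{Psi}) gives $|\Psi'-D|\leq CZ\leq D/4$ for large $s$. The assertion follows since $-\log f=\Psi+O(1)$.

c) Take $b=1+\lambda$. By (\ref{Psi}), $-f'/f=\lambda-v'/v\to\lambda$. \qed

\appendix
\section{Proofs of the auxiliary results} \label{app}

\begin{proof}[Proof of Proposition \ref{prop-frozen}]
Put $A=1/Y-r_0$, $B=b-r_0$ and $z=1-1/Y$. Then
\[
AB=\kappa r_0,\qquad D=\min(B,A+z),\qquad\frac1s\leq\kappa\leq\frac2s\leq\frac{4L}{5s}\leq z\leq\frac{4L}{s}.
\]
Further, $\kappa\leq-s\kappa'\leq2\kappa$, and $s(1/Y)'=z/Y$ with $1\leq Y\leq5$. Differentiating (\ref{frozen}) gives
\[
-sD'=\frac{Bz/Y-s\kappa'r_0}{A+B+\kappa}.
\]
The numerator lies between $B(A+z)/5$ and $Bz+2AB$, and the denominator between $A+B$ and $A+B+z$. Hence,
\[
D/10\leq-sD'\leq2D+4L/s.
\]
The left inequality shows that $s^{1/10}D$ is nonincreasing. The right one reads $(s^2D)'\geq-4L$, whence $D(s)\leq4D(2s)+4L/s$.

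Suppose that $sD<L/4$. Then $D<z$, so $D=B$ and $b<1$. Moreover, $A=1-b+B-z\leq1-b$ and $r_0\geq b-1/4\geq b/2$. Thus, $sD=s\kappa r_0/A\geq\alpha/2$. This proves the lower bound on $sD$, and therefore also $D(s)\leq CLD(2s)$. Finally, on $[L,2L]$ we have $r_0<1/3$. Hence, $B\geq D\geq1/6$ and $A=O(1/L)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-ode}]
a) Both $|\eta|$ and $|\eta'|$ are bounded by $4/L$ on $[L,2L]$, and by $2\eps\rho$ on $(2L,\infty)$. For $T>2L$, solve (\ref{ric}) backwards from the positive value $H(T)$ for which $\zeta(T)=0$. The term $H^2$ prevents blow-up in this direction, and $k\geq0$ keeps $H$ positive. With $\Sigma=H+G\geq2\sqrt k$, we obtain from (\ref{logH})
\begin{equation} \label{zeta}
\zeta'=\frac\Sigma y(\zeta-\Phi),\qquad\text{where }\Phi=y\eta-\frac y\Sigma\Big(\Delta'-\frac{k'}{H}\Big).
\end{equation}
Hence, $|\zeta(s)|\leq\sup_{[s,T]}|\Phi|$.

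Assume for the moment that $|\zeta|\leq y/12$ on $[s,T]$. At points of this interval where $by\geq3/2$, we have
\[
H\geq\zeta-\Delta\geq by-1-y/12\geq by/6.
\]
This applies on $[L,2L]$, where (\ref{ybounds}) now yields $|\Phi|\leq C\sqrt{y/L}$. At points $t\geq2L$, we get $\Sigma\geq cbt^{-1/2}$, using $\Sigma\geq2\sqrt k$ if $b\leq3/2$ and $\Sigma\geq H$ otherwise. At these points also $H\Sigma\geq k$, $|k'|\leq Ck/t$ and $|\Delta'|\leq CbL/t^2$, so that $|\Phi|\leq CZ$. As $Z$ decreases and $\sup_{t\geq s}y(t)\leq2y(s)$, it follows that
\begin{equation} \label{zetabound}
|\zeta(s)|\leq CZ(s)\quad\text{if }s\geq2L,\qquad|\zeta(s)|\leq C\sqrt{y(s)/L}\quad\text{if }s\leq2L.
\end{equation}
These bounds are smaller than $y(s)/24$. By continuity, the provisional assumption and (\ref{zetabound}) hold on all of $[L,T]$.

Letting $T\to\infty$ along a subsequence gives a positive solution on $[L,\infty)$ which satisfies (\ref{zetabound}). Since $H-G$ is bounded and $HG=k$, the ratio $\log H/\log s$ is bounded. For two distinct positive solutions, $w=|\log(H_1/H_2)|>0$ satisfies $yw'\geq2\sqrt k\,w$ by (\ref{logH}). So $w$ grows at least like $e^{c\sqrt s}$, which proves uniqueness.

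The number $G$ is a root of $G^2-(\Delta-\zeta)G-k=0$. For $s\geq2L$ it is the positive root. This root is a 1-Lipschitz function of $\zeta$, and equals $1-yr_0$ at $\zeta=0$. Hence, $|r-r_0|\leq|\zeta|$. In particular, $r\geq1/3-CL^{-1/2}$ and $G<1$ on $[2L,\infty)$. On $[L,2L]$, we have $H\geq y/12$, and so $0\leq G\leq CL^{-1/2}$.

Put $\xi=H'/H$. By (\ref{logH}), (\ref{zeta}) and (\ref{zetabound}), we have $|\xi|\leq CZ$ and $|\xi'|\leq C(1+\Sigma)Z$ on $[L,\infty)$; note that $Z$ is of exact order $L^{-1/2}$ on $[L,2L]$. Further,
\[
G'=\frac{k'}{H}-G\xi,\qquad G''=\frac{k''-2k'\xi}{H}+G(\xi^2-\xi'),\qquad G\Sigma=k+G^2\leq C.
\]
Using $|k'|+|k''|\leq Ck/s$ for $s\geq2L$, and (\ref{ybounds}) with $H\geq1/4$ for $s\leq2L$, we get $|G'|+|G''|\leq CZ$. This gives the bounds on $r'$ and $r''$. Finally, on $[L,2L]$,
\[
\frac1r=y+k\cdot\frac{y}{H(1-G)}.
\]
The last fraction is bounded and has derivative $O(L^{-1/2})$. Hence, $1/r=y+O(1)$ and $(1/r)'=y'+O(L^{-1/2})$. The remaining claims follow from (\ref{ybounds}).

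b) On $[L,2L]$, the function $w=W/s^2$ satisfies $sw'=(rs-2)w-1/4$ and $w(L)=1/8$, where $rs\geq4-C/L$. Comparison with the solution of $sw'=(2-C/L)w-1/4$ gives $w\geq1/10$. On $[3L/2,2L]$, we have $y\leq11/3$, and thus $W'/W\geq1/4$. So $W(2L)\geq e^{L/8}$. Beyond $2L$, we have $r+\theta_1\geq0.3$, and the inequalities $W\geq e^{s/16}$ and $W'/W\geq1/4$ persist.

As $k(L)=k'(L)=0$, we have $r(L)=4/L$ and $r'(L)=-4/L^2$, so that (\ref{Wu}) gives $u(L)=1$. On $[L,2L]$, the bound $(1/r)'\leq1/2$ implies
\[
u=\frac12+(r'+r^2)W-\frac{rs}{4}\geq\frac{r^2W}{6}+\left(\frac12+\frac{(rs)^2}{30}-\frac{rs}{4}\right)\geq\frac{r^2W}{6}\geq\frac{W}{6L^2}.
\]
The other assertions follow from part a) and the formula
\[
U=\frac{r'+r^2+r\theta_1+(2-rs)/(4W)}{1+\theta_2}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-conv}]
On $[L,3L/2]$, we have $0<r\leq1/Y\leq3/11$. Hence, (\ref{Psi}) and Prop.~\ref{prop-frozen} and \ref{prop-ode} give
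\[
D-C_0Z\leq\Psi'\leq D+C_0Z+\tfrac{3}{11}\mathbf 1_{[L,3L/2]},\qquad\Psi(L)=r_\infty L+O(\log L),
\]
where $C_0$ does not depend on $\nu$. Define $b_*$ by $b_*/(1-b_*)=32(C_0+4)$.

Put $J=\Psi(x)+\Psi(s-x)-\Psi(s)$, so that $v(x)v(s-x)/v(s)\leq Ce^{-J}$. Since $D$ and $Z$ decrease and $s-x\geq x$,
\[
J\geq\Omega(x)-\frac{3L}{22}-C_0\int_L^{2x}Z\,dt-C\log L,\qquad
\Omega(x)=r_\infty L+\int_L^xD\,dt-\int_x^{2x}D\,dt.
\]
By Prop.~\ref{prop-frozen},
\[
\Omega(L)=\int_L^{2L}r_0\,dt\geq\frac L5-C,\qquad\Omega'(x)=2D(x)-2D(2x)\geq\frac{D(x)}{8}.
\]
Moreover, $\int_L^{2x}\rho\,dt\leq L+2\int_L^x\rho\,dt$ and $1/5-3/22>1/17$. Therefore,
\begin{equation} \label{J}
J\geq\frac{L}{17}+\int_L^x\left(\frac{D(t)}{8}-\frac{C_0}{t}-2C_0\eps\rho(t)\right)dt.
\end{equation}
It suffices to prove (\ref{conv2}) and
\begin{equation} \label{goal}
J\geq L/18+(2+2\nu)\log x.
\end{equation}
Indeed, (\ref{goal}) bounds the second summand in (\ref{conv1}), and the bound for $v(x)$ follows by letting $s\to\infty$.

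\emph{Case $b\geq b_*$.} Here, $\rho=D$ and $tD(t)\geq16(C_0+4)$. The integrand in (\ref{J}) is therefore at least $4/t$, which gives (\ref{goal}). Estimate (\ref{conv2}) follows from (\ref{Psi}) and $D(s/2)\leq CLD(s)$.

\emph{Case $b<b_*$.} For $x\leq L^2$, the integral in (\ref{J}) is at least $-C\log L$, and (\ref{goal}) holds. For $s\leq2L^2$, estimate (\ref{conv2}) follows from (\ref{Psi}) and $D(s)\geq1/(4L^2)$.

For $t\geq L^2$, put $\omega(t)=L/t+\eps\rho(t)\leq2/L$. Then $\Delta-\zeta=1-b+O(\omega)$, and $G=H+\Delta-\zeta\geq(1-b_*)/2$. Hence, $H=k/G=O(1/t)$ and $G=1-b+O(\omega)$. This yields
\[
tH=\frac{1}{1-b}+O(\omega),\qquad trH=\alpha+O(\omega).
\]
Since $r_\infty=b$, equations (\ref{logH}) and (\ref{Psi}) show that $\Psi'=rH-H'/H+t/(4W)-\sigma$. Thus, for $L^2\leq t_1\leq t_2$,
\begin{equation} \label{power}
\Psi(t_2)-\Psi(t_1)=\big(\alpha+1+O(1/L)\big)\log(t_2/t_1)+O(\omega(t_1)).
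\end{equation}
For $s\geq2L^2$, we obtain $|\Psi(s)-\Psi(s-x)|\leq Cx/s+C\omega(s/2)$. Together with Prop.~\ref{prop-ode}\,b), this proves (\ref{conv2}). Finally, the lower bound on $\Psi'$ and $r_\infty>1/2$ give $\Psi(L^2)\geq L/3$. For $x\geq L^2$, it follows from (\ref{power}) and $\alpha\geq1+\delta$ that
\[
J\geq L/3+(2+\delta/2)\log(x/L^2)-C.
\]
As $2\nu=\delta/2$, this implies (\ref{goal}).
\end{proof}

\end{document}
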